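# The speed of local search on perturbation resilient facility location instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manthey and Tijink showed that 3-perturbation resilient instances of the metric uncapacitated facility location problem have no non-global local minima for the add/drop/swap neighborhood. We ask how many steps local search needs to reach the optimum.

For γ-perturbation resilient instances with $n$ locations, we prove that steepest descent needs $O(n)$ steps for every fixed $\gamma>3$, which is optimal, and $O(n^2\log^2 n)$ steps for $\gamma\ge 3-\frac1{54n}$. These bounds hold for every initial solution and depend neither on the costs nor on the number of customers. In contrast, there are $(3-O(1/n))$-perturbation resilient instances without non-global local minima on which every pivot rule needs $2^{\Omega(n)}$ steps from a suitable initial solution.

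## 1. Introduction

In the facility location problem (FLP), we choose where to open facilities so as to minimize the cost of opening them plus the cost of serving the customers. For metric instances, the hardness of approximation bound of about 1.463 [8] has recently been matched by an algorithm [10]. In practice, simple local search heuristics often do much better than such bounds suggest.

Manthey and Tijink [14] offered an explanation: if the optimal solution survives all perturbations of the costs by a factor of 3, then it is the only local minimum. They leave the initial solution and the choice among improving moves unspecified, since neither affects this statement. But a unique local minimum can still be exponentially many steps away. We ask whether perturbation resilience also makes local search fast.

### 1.1. Facility location problem

An instance consists of a set $F$ of $n\ge2$ locations, a nonempty finite set $D$ of customers, facility costs $f_i\ge0$, and service costs $c_{ij}\ge0$. The service costs are metric: $c_{ij}\le c_{i'j}+c_{i'j'}+c_{ij'}$ for all $i,i'\in F$ and $j,j'\in D$. Hence the shortest-path distance $d$ on $F\cup D$ satisfies $d(i,j)=c_{ij}$.

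A solution is a nonempty set $X\subseteq F$ with an assignment $\sigma\colon D\to X$. It costs $f(X)+\sum_j c_{\sigma(j)j}$, where $f(X)=\sum_{i\in X}f_i$. We write $c(X)$ for the cost under an optimal assignment.

A *move* adds a facility to $X$, drops one, or swaps an open facility for a closed one. Its *gain* is the resulting decrease of $c$. Local search makes moves of positive gain, selected by a *pivot rule*, until none is left. Let $G(X)$ be the largest gain of a move at $X$, with $G(X)=0$ at a local minimum.

**Definition 1.** *Steepest descent* always selects a move of gain $G(X)$. A possibly randomized pivot rule is *β-greedy* if the expected gain of its move, given the past, is always at least $G(X)/\beta$.

For example, choosing an improving move uniformly at random is $n^2$-greedy.

Every local minimum is a 3-approximation [2]. Brauer [5] proved that, with weighted customers, finding a local minimum is tightly PLS-complete, so that local search can take exponentially long. The usual remedy is to stop when the gains become small, which may forfeit the exact optimum.

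### 1.2. Perturbation resilience

The following notion goes back to Bilu and Linial [4] and Awasthi et al. [3]. We use it in the form given in [14].

**Definition 2.** A *γ-perturbation* multiplies every facility cost and every service cost by its own factor from $[1,\gamma]$. The result need not be metric. An instance is *γ-perturbation resilient* if one solution $(X^\star,\sigma^\star)$ is the unique optimum of all its γ-perturbations.

Resilient clustering instances can be solved by algorithms designed for this purpose [1,3]. Closer to our question are three results on local search. Cohen-Addad and Schwiegelshohn [6] showed that multi-swap local minima of $k$-median are optimal for $\gamma>3$. Makarychev and Makarychev [13] obtained a $(3+\varepsilon)$-certified algorithm for $k$-median from a modified local search. Friggstad et al. [7] proved that best-improvement multi-swap solves resilient $k$-means instances of fixed doubling dimension in polynomial time.

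The argument in [7] is that the gap to the optimum shrinks geometrically. Combined with the inequalities of [2], this idea also applies to the FLP for fixed $\gamma>3$. However, the resulting bound grows with the encoding length of the costs, and it degenerates at $\gamma=3$.

### 1.3. Our contribution

We prove the following bounds on the worst-case number of steps on γ-perturbation resilient metric instances.

| Resilience | Pivot rule | Steps |
|---|---|---|
| fixed $\gamma>3$ | steepest descent | $\Theta(n)$ |
| $\gamma\ge3-\frac1{54n}$ | steepest descent | $O(n^2\log^2n)$ |
| $\gamma\le3-\frac{3200}{n}$ | every rule | $2^{\Omega(n)}$ |

The upper bounds (Theorem 6) hold for every initial solution. In particular, steepest descent is a strongly polynomial exact algorithm for all instances covered by the theorem of Manthey and Tijink. The bounds extend to β-greedy rules at the expense of a factor β. Some restriction on the rule is necessary, however large γ is (Corollary 9).

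The lower bound (Theorem 8) holds for a suitable initial solution in instances whose only local minimum is the optimum. Thus, the running time passes from polynomial to exponential at distance $\Theta(1/n)$ below 3. We do not know whether the bound for $\gamma=3$ is tight, and we have not optimized the constants.

## 2. Steepest descent is fast for γ ≥ 3

Our plan is to attach to the instance a short list of numbers, such that the gap to the optimum is always accounted for by entries that are not much larger than the best available gain. Each entry can then be charged for only a few steps.

Fix a set $X$ with an optimal assignment σ. Write $G=G(X)$ and $\Delta=c(X)-c(X^\star)$, and let
$$A=X\setminus X^\star,\qquad B=X^\star\setminus X,\qquad M=\{j:\sigma(j)\ne\sigma^\star(j)\}.$$
For a customer $j$, let $c_j=c_{\sigma(j)j}$, $c_j^\star=c_{\sigma^\star(j)j}$, and $\rho_j=d(\sigma^\star(j),X)$. With $c^\star(M)=\sum_{j\in M}c^\star_j$, the part of the optimal solution that is missing from $(X,\sigma)$ costs
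$$R=f(B)+c^\star(M).$$
Resilience enters through the following lemma.

**Lemma 3.** *If the instance is γ-perturbation resilient with $\gamma\ge2$, then $(\gamma-1)R\le\Delta$ and $f(A)+\sum_j\rho_j\le3\Delta$.*

**Proof.** Multiply the costs that make up $R$ by γ. The cost of $(X,\sigma)$ does not change. The cost of $(X^\star,\sigma^\star)$ grows by $(\gamma-1)R$, and this solution remains optimal. This proves the first claim.

We have $\rho_j=0$ for $j\notin M$ and $\rho_j\le c_j+c_j^\star$ for $j\in M$. Since $f(A)+\sum_{j\in M}c_j=\Delta+R$, we get $f(A)+\sum_j\rho_j\le\Delta+2R\le3\Delta$. □

Let $x^+=\max\{x,0\}$. For $o\in X^\star$, put
$$e_o=\sum_{j:\,\sigma^\star(j)=o}(c_j-c_j^\star)^+ .$$
Since $(c_j-c_j^\star)^+\le\rho_j$, we have $e_o=0$ whenever $d(o,X)=0$. Define
$$H=\sum_{o\in B}(e_o-f_o)^+,\qquad \Lambda=H+\sum_{i\in A}\min\{G,f_i\}.$$

The first estimate in the next proof is the analysis of Arya et al. [2], in the form due to Gupta and Tangwongsan [9]. The second estimate saves a term of order $1/n$, which we need to reach $\gamma=3$.

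**Lemma 4.** $\Delta\le\bigl(2-\frac1{27n}\bigr)R+2\Lambda$.

**Proof.** For $o\in X^\star$, let $\eta(o)$ be a nearest facility in $X$, with $\eta(o)=o$ if $o\in X$. Fix $i\in A$, and let $K_i=\eta^{-1}(i)\subseteq B$ and $D_i=\sigma^{-1}(i)\subseteq M$.

If $K_i\neq\emptyset$, let $o_i\in K_i$ be nearest to $i$, and let $r_i=d(i,o_i)$. The *basic move* for $i$ swaps $i$ for $o_i$. If $K_i=\emptyset$, then $X\ne\{i\}$, and the basic move drops $i$. In this case we put $r_i=\infty$ and read $f_{o_i}$ as $0$.

After any move that closes $i$, a customer $j\in D_i$ has the following options.

- (a) If $\sigma^\star(j)\notin K_i$, it can use $\eta(\sigma^\star(j))$. The distance is at most $c_j^\star+d(\sigma^\star(j),i)\le 2c_j^\star+c_j$, so the extra cost is at most $2c_j^\star$.
- (b) It can use any open facility $o$, at extra cost at most $d(i,o)$.
- (c) If $\sigma^\star(j)$ is open, it can use $\sigma^\star(j)$, at extra cost at most $c_j^\star$.

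Let $b_j=2c_j^\star+(c_j-c_j^\star)^+$. Then $b_j\ge c_j+c_j^\star\ge d(i,\sigma^\star(j))$. In particular, $b_j\ge r_i$ if $\sigma^\star(j)\in K_i$.

*First estimate.* Make the basic move. Use (a) if $\sigma^\star(j)\notin K_i$ and (c) if $\sigma^\star(j)=o_i$. Send the other customers of $D_i$ to $o_i$, at extra cost at most $r_i\le b_j$. The gain is at most $G$, so
$$f_i\le G+\sum_{o\in K_i}\max\{f_o,e_o\}+2\sum_{j\in D_i}c_j^\star .$$
All terms on the right are nonnegative, so we may replace $G$ by $\min\{G,f_i\}$. Summing over $i\in A$ gives
$$f(A)\le\Lambda+f(B)+2c^\star(M).\tag{1}$$

*Second estimate.* Let $w=\sum_{j\in D_i}b_j$. We claim that
$$f_i\le G+f_{o_i}+\frac{f(B)}n+\Bigl(1-\frac1{18n}\Bigr)w.\tag{2}$$
Call $o\in X^\star$ *near* if $d(i,o)\le(1+\frac1{8n})r_i$. Call $j\in D_i$ *far* if $\sigma^\star(j)$ is not near.

By (a) and (b), the basic move costs each $j\in D_i$ at most $\min\{b_j,r_i\}$ extra. A far customer has $b_j>(1+\frac1{8n})r_i$, and thus $r_i\le(1-\frac1{9n})b_j$. If the far customers contribute at least $w/2$ to $w$, then the basic move proves (2).

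Otherwise, consider for each near $o$ the move to $(X\setminus\{i\})\cup\{o\}$. This is a swap if $o\in B$ and a drop otherwise. Let $w_o$ be the contribution to $w$ of the customers with $\sigma^\star(j)=o$. By (c), each of them pays at most $b_j/2$ extra. Every other $j\in D_i$ pays at most $(1+\frac1{8n})b_j$ extra, by (a) if $\sigma^\star(j)\notin K_i$ and by (b) if $\sigma^\star(j)\in K_i$. The extra service cost is therefore at most $(1+\frac1{8n})w-w_o/2$.

Give each of these moves weight $1/n$, and give the basic move the weight that remains to reach 1. The average cost of the newly opened facility is at most $f_{o_i}+f(B)/n$. The $w_o$ of the near facilities sum to at least $w/2$, so the average extra service cost is at most
$$\Bigl(1+\frac1{8n}\Bigr)w-\frac w{4n}=\Bigl(1-\frac1{8n}\Bigr)w.$$
The average gain is at most $G$, which proves (2).

Again replace $G$ by $\min\{G,f_i\}$ and sum over $i\in A$. Using $\sum_oe_o\le f(B)+H$, we obtain
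$$f(A)\le\Lambda+3f(B)+\Bigl(2-\frac1{9n}\Bigr)c^\star(M).\tag{3}$$

Two thirds of (1) plus one third of (3) give
$$f(A)\le\Lambda+\frac53f(B)+\Bigl(2-\frac1{27n}\Bigr)c^\star(M)\le\Lambda+\Bigl(2-\frac1{27n}\Bigr)R.$$
Finally, $\Delta\le f(A)-f(B)+\sum_oe_o\le f(A)+H$, and $H\le\Lambda$. □

The terms $\min\{G,f_i\}$ in Λ compare $G$ with numbers $f_i$ that do not depend on $X$. We now bound $H$ by terms of the same kind, using a standard hierarchy of nets.

Choose sets $P_t\subseteq F$ for $t\in\mathbb Z$ as follows. If $2^t$ is at least the diameter of $F$, then $P_t$ consists of one fixed location. Going downwards, let $P_t$ be a maximal superset of $P_{t+1}$ whose pairwise distances exceed $2^t$. For every $i\in F$, fix $\pi_t(i)\in P_t$ with $d(i,\pi_t(i))\le2^t$.

Fix an integer $\ell\ge1$. A *cell* is a pair $(t,p)$ with $p\in P_t$. Its customers and its *size* are
$$D_{t,p}=\{j:\pi_t(\sigma^\star(j))=p\},\qquad s_{t,p}=2^{t+\ell}\,|D_{t,p}|.$$
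Neither depends on $X$. The cell is *active* for $X$ if $2^{t+\ell}\le d(p,X)<2^{t+\ell+2}$.

**Lemma 5.** *At most $2(\ell+4)n$ cells are active for at least one solution. For every $X$, summing over the cells active for $X$, we have*
$$\sum s_{t,p}\le4\sum_j\rho_j\qquad\text{and}\qquad H\le\sum\bigl(3\min\{G,s_{t,p}\}+2^{1-\ell}s_{t,p}\bigr).$$

**Proof.** If $(t,p)$ is active for some solution, then some location $i$ satisfies $2^{t+\ell}\le d(p,i)<2^{t+\ell+2}$. The point $p'=\pi_t(i)$ then satisfies $0<d(p,p')<2^{t+\ell+3}$. If $p\in P_{t+\ell+4}$, this implies $p'\notin P_{t+\ell+4}$. Moreover, distinct such points $p\in P_{t+\ell+4}$ have distinct points $p'$. So at most $2|P_t\setminus P_{t+\ell+4}|$ cells of level $t$ are ever active. A location belongs to $P_t\setminus P_{t+\ell+4}$ for at most $\ell+4$ values of $t$, which proves the first claim.

Now fix $X$. A customer $j$ of an active cell $(t,p)$ has $\rho_j\ge2^{t+\ell}-2^t\ge2^{t+\ell-1}$. It belongs to one cell per level. Its contributions to the sizes of active cells are therefore distinct powers of two, each at most $2\rho_j$. They sum to at most $4\rho_j$.

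It remains to bound $H$. Every $o\in B$ with $e_o>f_o$ has $d(o,X)>0$. Choose $t$ with
$$\tfrac32\cdot2^{t+\ell}\le d(o,X)<3\cdot2^{t+\ell},$$
and assign $o$ to the cell $(t,\pi_t(o))$. This cell is active because $\ell\ge1$.

Let $Q\ne\emptyset$ be the set of facilities assigned to a cell $(t,p)$ of size $s$. Their customers lie in $D_{t,p}$ and have $\rho_j<3\cdot2^{t+\ell}$, so $\sum_{o\in Q}e_o\le3s$. Now add any $q\in Q$ to $X$. Each customer with $\sigma^\star(j)\in Q$ has $c_{qj}\le c_j^\star+2^{t+1}$. Hence
$$G\ge\sum_{o\in Q}e_o-2^{t+1}|D_{t,p}|-f_q .$$
Together, these bounds give
$$\sum_{o\in Q}(e_o-f_o)\le\min\{3s,\;G+2^{1-\ell}s\}\le3\min\{G,s\}+2^{1-\ell}s.$$
Summing over the cells completes the proof. □

**Theorem 6.** *Consider a γ-perturbation resilient instance of the metric FLP with $n$ locations and $\gamma>3-\frac1{27n}$. Let*
$$\kappa=\frac{\gamma-1}{\gamma-3+\frac1{27n}}.$$
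*From every initial solution, steepest descent reaches $X^\star$ in $O(n\kappa\log^2(2\kappa))$ steps. This is $O(n)$ for fixed $\gamma>3$ and $O(n^2\log^2n)$ for $\gamma\ge3-\frac1{54n}$. For a β-greedy rule, the expected number of steps is at most β times this bound.*

**Proof.** Lemmas 3 and 4 give $\Delta\le2\kappa\Lambda$ for every $X$. Note that $\kappa>1$, and let $\ell=\lceil\log_2(240\kappa)\rceil$.

Form a list $s_1,\dots,s_N$ consisting of the $n$ facility costs and the sizes of all cells that are active for some solution. By Lemma 5, $N\le(2\ell+9)n$. Define the nondecreasing function
$$W(g)=\sum_{\nu:\,s_\nu\le2^\ell g}\min\{g,s_\nu\}.$$

Given $X$, call an entry active if it belongs to a facility in $A$ or to a cell active for $X$. By Lemmas 3 and 5, the active entries sum to at most $12\Delta$, and
$$\Lambda\le\sum_{\nu\text{ active}}\bigl(3\min\{G,s_\nu\}+2^{1-\ell}s_\nu\bigr).$$
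An entry with $s_\nu>2^\ell G$ has $\min\{G,s_\nu\}\le2^{-\ell}s_\nu$. Therefore
$$\Lambda\le3W(G)+5\cdot2^{-\ell}\cdot12\Delta\le3W(G)+\frac{\Delta}{4\kappa}.$$
Together with $\Delta\le2\kappa\Lambda$, this yields
$$c(X)-c(X^\star)\le12\kappa\,W(G(X))\qquad\text{for every }X.\tag{4}$$
Since $W(0)=0$, the search can stop only at $X^\star$.

For $t\in\mathbb Z$, say that a step has *class* $t$ if it starts at a solution with $2^{t-1}<G(X)\le2^t$. Apply (4) to the first step of class $t$. As the cost never increases, all steps of this class together gain at most $12\kappa W(2^t)$. Under steepest descent, each of them gains more than $2^{t-1}$. The total number of steps is thus at most
$$24\kappa\sum_{t\in\mathbb Z}\frac{W(2^t)}{2^t}=24\kappa\sum_{\nu=1}^N\ \sum_{t:\,2^t\ge2^{-\ell}s_\nu}\min\Bigl\{1,\frac{s_\nu}{2^t}\Bigr\}.$$
The inner sum has at most $\ell$ terms with $2^t<s_\nu$, and its remaining terms sum to at most 2. Hence there are at most $24\kappa(\ell+2)(2\ell+9)n$ steps.

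Under a β-greedy rule, a step of class $t$ has conditional expected gain at least $2^{t-1}/\beta$. Taking expectations gives the same bound multiplied by β.

Finally, $\kappa\le\frac{\gamma-1}{\gamma-3}$ if $\gamma>3$, and $\kappa\le108n+1$ if $\gamma\ge3-\frac1{54n}$. □

The linear bound is optimal for every γ. Take one customer, one location whose facility and service costs are 0, and $n-1$ locations for which both are 1. This instance is γ-perturbation resilient, and $n-1$ steps are needed from $X=F$.

## 3. Every pivot rule can be slow for γ < 3

We embed a counter into a resilient instance. Long paths in landscapes with a single optimum go back at least to Horn et al. [11], and exponential ascents for sums of local terms have been studied extensively, for example in [12,15]. We use the following simple version.

For $z\in\mathbb Z_7^k$, put $z_{k+1}=0$ and define the *digits*
$$u_i=(z_i-2z_{i+1})\bmod 7\in\{0,\dots,6\}.$$
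Let $h(u)=2-u$ for $u\le2$ and $h(u)=3^{k+1}$ for $u\ge3$. Define
$$E(z)=\sum_{i=1}^k3^i\,h(u_i).$$
An *improvement* changes one coordinate of $z$ and decreases $E$.

**Lemma 7.** *Every $z$ with $z_k\ne2$ admits an improvement. Every sequence of improvements from $z=0$ to a vector with $z_k=2$ has length at least $2^{k-1}$.*

**Proof.** Adding $a$ to $z_i$ adds $a$ to $u_i$ and, if $i>1$, subtracts $2a$ from $u_{i-1}$, both modulo 7. No other digit changes.

If some $u_i\ge3$, change $z_i$ so that $u_i=2$. This saves $3^i\cdot3^{k+1}$ and costs at most $3^{i-1}\cdot3^{k+1}$. Otherwise, since $u_k=z_k\ne2$, there is a least $i$ with $u_i<2$. Adding 1 to $z_i$ saves $3^i$. If $i>1$, it also turns $u_{i-1}=2$ into $0$, which costs only $2\cdot3^{i-1}$. This proves the first claim.

Since $E(0)<3^{k+1}$, all digits stay in $\{0,1,2\}$ along a sequence of improvements from $0$. So each step has $a\in\{\pm1,\pm2\}$. For $i>1$, the values $a=\pm2$ would move $u_{i-1}$ out of $\{0,1,2\}$. Thus a step with $i>1$ changes $u_i$ by $\pm1$ and $u_{i-1}$ by $\mp2$, and it preserves $\sum_i2^{i-1}u_i$. A step with $i=1$ increases this sum by at most 2. The sum starts at 0 and is at least $2^k$ when $z_k=2$. □

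The construction combines the expensive facilities of the tight examples in [2,14] with the encoding of variables by groups of facilities, as in [5].

**Theorem 8.** *For every $k\ge200$, there is a $(3-\frac{400}k)$-perturbation resilient instance of the metric FLP with $n=8k$ locations and $O(k^2)$ customers such that*

- *the optimal solution is the only local minimum, and*
- *from some initial solution, every pivot rule needs at least $2^{k-1}$ steps.*

**Proof.** Write $E(z)=\sum_{i<k}E_i(z_i,z_{i+1})$ with $E_i\ge0$, including the term $3^kh(u_k)$ in $E_{k-1}$. Choose $\varepsilon>0$ such that $\varepsilon\sum_{i,a,a'}E_i(a,a')=\frac12$.

There are locations $o_1,\dots,o_k$ of cost 1. For each $i\in\{1,\dots,k\}$, there is a *group* of seven locations $x_{i,a}$, $a\in\mathbb Z_7$, of cost $2k-2$. There are two kinds of customers.

- For $i,t\in\{1,\dots,k\}$, the *grid customer* $g_{i,t}$ has service cost 1 at $o_t$ and at all locations of group $i$.
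- For $i<k$ and $a,a'\in\mathbb Z_7$, there is a *pair customer* with service cost $1+\varepsilon E_i(a,a')$ at $x_{i,a}$ and $x_{i+1,a'}$. It has service cost 1 at $o_1$ and at the other twelve locations of groups $i$ and $i+1$.

All other service costs are 3. We make one exception: $x_{k,2}$ has facility cost $2k-4$ and serves $g_{k,1}$ at cost 3. All service costs lie in $[1,3]$, so the instance is metric.

Let $X^\star=\{o_1,\dots,o_k\}$, and let $\sigma^\star$ assign every customer to its unique facility of service cost 1 in $X^\star$. For $z\in\mathbb Z_7^k$, let $X_z=\{x_{1,z_1},\dots,x_{k,z_k}\}$. The two effects of the exception cancel, so $c(X_z)=C+\varepsilon E(z)$ for a constant $C$.

*Step 1: resilience.* Let $\delta=400/k$ and $\gamma=3-\delta$. Take a solution $(Y,\tau)\ne(X^\star,\sigma^\star)$, and let $M=\{j:\tau(j)\ne\sigma^\star(j)\}$. In any γ-perturbation, its cost exceeds that of $(X^\star,\sigma^\star)$ by at least
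$$f(Y\setminus X^\star)-\gamma|X^\star\setminus Y|+\sum_{j\in M}(c_{\tau(j)j}-\gamma).$$
This equals
$$\Bigl[f(Y\setminus X^\star)+\sum_{j\in M}\bigl(c_{\tau(j)j}-3+\tfrac\delta2\bigr)\Bigr]+\Bigl[\tfrac\delta2|M|-\gamma|X^\star\setminus Y|\Bigr].$$

In the first bracket, the term of a customer is negative only if a location outside $X^\star$ serves it at cost below 3. The term is then at least $-(2-\delta/2)$. Each such location has at most $k+98$ customers at cost below 3, and $(k+98)(2-\delta/2)<2k-4$. Hence the first bracket is nonnegative, and it is positive if $Y\not\subseteq X^\star$.

Every closed $o_t$ puts its $k$ grid customers into $M$, and $k\delta/2=200>\gamma$. Hence the second bracket is nonnegative, and it is positive if $M\ne\emptyset$. Since $(Y,\tau)\ne(X^\star,\sigma^\star)$, at least one bracket is positive.

*Step 2: every run is long.* Suppose that $z_k\ne2$. In $X_z$, all grid customers pay 1, and the pair customers together pay at most $\frac12$ more than 1 each. Thus, the savings of the customers in any move total at most $\frac12$. In particular, adding a facility does not help.

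Consider a move that closes $x_{i,z_i}$ and opens nothing in group $i$. It saves the facility cost $2k-2$. If it opens some $o_t$, it pays 1 for this and $2(k-1)$ for the grid customers of group $i$. Otherwise, it pays $2k$ for these customers. In neither case is it improving.

So the improving moves at $X_z$ are exactly the improvements of $z$. By Lemma 7, a run from $X_0$ cannot stop before $z_k=2$, and it takes at least $2^{k-1}$ steps to get there.

*Step 3: there is no other local minimum.* Let $X$ be a local minimum. Suppose first that some group $i$ has no open location. Adding a closed $o_t$ would cost 1 and save 2 on $g_{i,t}$, so $X\supseteq X^\star$. Any further facility could be dropped, so $X=X^\star$.

Now suppose that every group has an open location, and let $x\in X$ belong to group 1. If $X\supseteq X^\star$, dropping $x$ is improving. If $X$ contains some but not all of the $o_t$, swap $x$ for a closed one, choosing $o_1$ if it is closed. Afterwards $o_1$ and at least one other $o_t$ are open. Only grid customers of group 1 can be worse off, and at most $k-2$ of them are. The cost changes by at most $1+2(k-2)-(2k-2)=-1$.

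Hence $X\cap X^\star=\emptyset$. If a group had two open locations, dropping one would save at least $2k-4$ and add at most $2+\frac12$ to the service costs. So $X=X_z$ for some $z$, and $z_k=2$ by Lemma 7. But then adding $o_1$ costs 1 and saves 2 on $g_{k,1}$, a contradiction. □

The same instance shows that Theorem 6 does not extend to arbitrary pivot rules.

**Corollary 9.** *For every $\gamma\ge1$ and $k\ge200$, there is a γ-perturbation resilient instance of the metric FLP with $8k+1$ locations that has a sequence of at least $2^{k-1}$ improving moves.*

**Proof.** Add γ to all service costs in the instance of Theorem 8. Then add a location $o$ with facility cost 0 and service cost 1 for every customer.

The metric inequality is trivial for $i=o$. For $i\ne o$, its left side is at most $\gamma+3$ and its right side is at least $1+1+(\gamma+1)$. In every γ-perturbation, $o$ is free, all customers strictly prefer it, and all other locations have positive facility cost. So the instance is γ-perturbation resilient.

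The costs of all solutions without $o$ have increased by the same amount. Thus, the improving sequences of Theorem 8 remain improving. □
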